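# Minimax-Optimal Safe Switching: Square-Root Regret in the LQR Setting with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a switched linear quadratic regulator (LQR) with $m$ unknown modes. The next mode is announced at each switch, and the controller chooses its inputs and dwell times subject to a bound on the growth of the state. Regret is measured against the policy that knows the modes and uses their Riccati gains and the associated minimum dwell times. Chekan, Etesami and Langbort gave the regret bound $\tilde O(m^{1/4}n_s^{3/4}+n_m)$ for $n_s$ switches, of which $n_m$ are *malignant*. We give a safe, polynomial-time algorithm whose expected regret is $O(\sqrt{d^3mn_s})$ plus a term polylogarithmic in $n_s$, where $d$ is the state–input dimension. The bound does not involve $n_m$, and it holds for adaptively chosen modes. A lower bound matches the leading term in $n_s$, $m$ and $d$ up to a constant factor. The polylogarithmic term depends on a positive gap that arises when dwell times are rounded to integers. For fixed mode sequences, a second, exponential-time algorithm removes this dependence. We also show that a term linear in $n_m$ is unavoidable if the cost of the benchmark is replaced by its steady-state approximation.

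## 1 Introduction

The cost of learning to control one unknown linear system is well understood: the optimal regret grows as the square root of the horizon [1, 6, 14, 18]. Less is known for switched systems. Even when every mode has been stabilized, leaving modes too early can make the state diverge. The learner must therefore estimate dwell times as well as feedback gains.

Chekan, Etesami and Langbort [4] studied this problem under externally forced switching, where an outside agent names the next mode and the controller decides when to enter it. They compare the unknown-modes, unknown-sequence setting $\bar M\bar S$ with a benchmark for the known-modes setting $M\bar S$. Their main theorem bounds the expected regret by

$$
O\Big(n_m\log\frac{n_s}{\delta}+m\log^5\frac{n_s}{\delta}+m^{1/4}n_s^{3/4}\log^2\frac{n_s}{\delta}\Big).\tag{1}
$$

A switch is malignant unless the Riccati matrix is nonincreasing across it in the semidefinite order. Thus (1) is linear in $n_s$ as soon as two modes with different Riccati matrices alternate.

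The motivating example in [4] is a physician who selects each treatment after observing the response to earlier ones. Such a sequence may revisit treatments often, and it depends on the state. We show that square-root regret is attainable under both conditions, and that it is the best possible.

### 1.1 Related Work

The closest work is [4], whose model, safety criterion and benchmark we adopt. An earlier preprint [5] stated an $O(m\sqrt{n_s})$ bound, pricing the benchmark by its steady-state cost. Our rate is smaller by a factor $\sqrt m$, and Theorem 13(b) shows that a term in $n_m$ cannot be omitted under that pricing. The later paper [3] uses the same safety criterion for best-mode identification. Regret bounds are also known for Markov jump systems [16] and for switching among finitely many controllers [13].

Several of our tools come from online control. Simchowitz, Singh and Hazan [20] showed that curvature makes the regret of an online learner quadratic in its model error. Foster and Simchowitz [7] reduced control of a known system to Online Newton Step [9] with delayed losses, which can be handled by interleaving copies of the learner [21]. We combine these ideas to compete with a benchmark that is neither known nor optimal. Our second algorithm uses the shrinking dartboard method [8]. Expert methods for control with known dynamics appear in [15, 22].

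For a single mode, the optimal dependence on dimension is due to Simchowitz and Foster [18]. Our lower bound builds on the idea of a small input matrix of unknown sign [2]. It must also account for a learner that can prolong its visits to the modes.

### 1.2 Contributions

- We give a safe, polynomial-time algorithm with expected regret $O(\sqrt{d^3mn_s})$, up to an instance-dependent polylogarithmic term, against adaptive switching. Unlike the algorithm of [4], it needs no initial parameter estimate (Theorem 11).
- For fixed sequences we give two bounds that are uniform over instances: $\tilde O(\sqrt{mn_s}+m+n_m)$ in polynomial time, and $\tilde O(\sqrt{mn_s}+m)$ in exponential time (Theorems 11 and 12).
- We prove a lower bound $\Omega(\sqrt{d^3mn_s})$ that holds even when $n_m=0$, and we identify the origin of the term $n_m$ in (1) (Theorem 13).

### 1.3 Organization and Notations

Section 2 states the problem and Section 3 examines the benchmark. Section 4 collects estimation bounds, Section 5 describes the algorithms, and Section 6 states the guarantees. The proofs are in the appendices.

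**Notations:** The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Extreme eigenvalues are $\underline\lambda$ and $\overline\lambda$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the quantities $\psi,\alpha_1,\vartheta,\bar p,\bar\alpha$ of Section 2.

## 2 Problem Formulation

Let $\mathcal M$ be a set of $m$ modes. In mode $i$, the dynamics and the stage cost are

$$
x_{t+1}=A^ix_t+B^iu_t+\omega_{t+1},\qquad c_t=x_t^\top Q^ix_t+u_t^\top R^iu_t,\qquad x_0=0 .
$$

The cost matrices are known and $\Theta^i=(A^i,B^i)$ is unknown. We take $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, padding the inputs if their dimensions differ, and put $d=d_x+d_u$.

Epoch $k=0,\dots,n_s-1$ starts at time $t_k$ in mode $i_k$, and $i_{k+1}$ is revealed at that time. The controller chooses the integer dwell time $\tau_k=t_{k+1}-t_k\ge1$. It does not know $n_s$. The sequence is *fixed* if it is chosen in advance, and *adaptive* if $i_{k+1}$ may depend on the history up to $t_k$. Let $\mathcal F_t$ be the history at time $t$, including the revealed modes and the chosen gain and dwell time, but not the exploration noise added to $u_t$.

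We rescale so that the noise variance and the lower bound on the cost matrices equal one.

**Assumption 1.** Given $\mathcal F_t$ and $u_t$, the noise $\omega_{t+1}$ has mean zero and covariance $I$. It is $\psi$-sub-Gaussian: the conditional mean of $e^{v^\top\omega_{t+1}}$ is at most $e^{\psi^2\|v\|^2/2}$ for all $v$.

A tail condition of this kind also underlies the concentration bounds used in [4]. For a gain $K$ that stabilizes mode $i$, let $P^i_K$ solve

$$
P=Q^i+K^\top R^iK+(A^i+B^iK)^\top P(A^i+B^iK).
$$

**Assumption 2.** Constants $\alpha_1,\vartheta\ge1$ and $\bar p\ge2$ and stabilizing gains $K_0^i$ are known, with $I\preceq Q^i,R^i\preceq\alpha_1I$, $\|\Theta^i\|\le\vartheta$ and $P^i_{K_0^i}\preceq\bar pI$.

The $(\kappa_0,\gamma_0)$-strongly stabilizing gains assumed in [4] satisfy this with $\bar p=\alpha_1(1+\kappa_0^2)\kappa_0^2/\gamma_0$.

**Definition 3** (following [4]). Let $0<\bar\alpha<1$. The switching is *$(\bar\alpha,\bar\beta)$-controllable* if, for every $k$,

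$$
\mathbb E\big[\|x_{t_{k+1}}\|^2\mid\mathcal F_{t_k}\big]\le\bar\alpha\|x_{t_k}\|^2+\bar\beta .
$$

The regret is $\mathcal R=\mathcal C-\mathcal C^*$, where $\mathcal C$ and $\mathcal C^*$ are the total costs of the learner and of the benchmark along the same mode sequence. At step $r$ of epoch $k$, the benchmark receives the learner's disturbance from step $r$ of epoch $k$. If there is no such step, it receives a fresh $\mathcal N(0,I)$ vector. For a fixed sequence, this coupling has no effect on $\mathbb E\mathcal R$.

## 3 Known-Modes and Unknown-Sequence ($M\bar S$) Setup

Let $P^i\preceq P^i_{K_0^i}$ be the stabilizing solution of the discrete algebraic Riccati equation (DARE) of mode $i$, and let $K^i$ be the optimal gain. Put

$$
L^i=A^i+B^iK^i,\qquad H^i=Q^i+K^{i\top}R^iK^i,\qquad J^i=\operatorname{tr}P^i,
$$

$$
\rho_i=\frac{\overline\lambda(P^i)}{\underline\lambda(P^i)},\qquad \eta_i=\frac{\underline\lambda(H^i)}{\overline\lambda(P^i)},\qquad \phi_{ij}(r)=\rho_i\rho_j(1-\eta_i)^r .
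$$

In mode $i$ with next mode $j$, the benchmark applies $K^i$ for

$$
\tau^*_{ij}=\min\{r\in\mathbb Z_{\ge1}:\ \phi_{ij}(r)\le\bar\alpha\}
$$

steps. This is the dwell time of [4], rounded up to an integer. We write $\tau_k^*=\tau^*_{i_ki_{k+1}}$ and define

$$
\bar\tau=\lceil\bar p\ln(\bar p^2/\bar\alpha)\rceil,\qquad \gamma=\big((1+\bar\alpha)/2\big)^{1/(2\bar\tau)}<1 .
$$

**Lemma 4.** If $P^i_K\preceq\bar pI$ and $L=A^i+B^iK$, then

$$
\|K\|^2\le\bar p,\qquad \sum_{r\ge0}\|L^r\|_F^2\le\operatorname{tr}P_K^i,\qquad \|L^r\|^2\le\bar p(1-1/\bar p)^r\le\bar p\gamma^{2r}.
$$

In particular, $\|L^r\|^2\le\bar\alpha$ for $r\ge\bar\tau$. Moreover, $\|(L^i)^r\|^2\le\phi_{ij}(r)$ and $\tau^*_{ij}\le\bar\tau$.

Rounding makes the benchmark discontinuous in the parameters. The following quantity determines how soon our algorithm finds its dwell times exactly.

**Definition 5.** The *rounding gap* $\Delta$ is the minimum of $1$ and of the numbers $\phi_{ij}(\tau^*_{ij}-1)-\bar\alpha$ over all pairs with $\tau^*_{ij}\ge2$.

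By the minimality of $\tau^*_{ij}$, every instance has $\Delta>0$.

As in [4], a switch from $i$ to $j$ is *benign* if $P^i\succeq P^j$ and *malignant* otherwise. The regret analysis of [4] replaces $\mathcal C^*$ by the steady-state cost

$$
\bar{\mathcal C}=\sum_{k<n_s}\tau_k^*J^{i_k}.
$$

**Lemma 6.** For a fixed sequence, $|\mathbb E\mathcal C^*-\bar{\mathcal C}|\le Cd(1+n_m)$.

To avoid this error, we compare the two trajectories directly. A subscript $t$ on a system matrix refers to the mode active at time $t$.

**Lemma 7 (Cost comparison).** On an interval $t'\le t<t''$, let $y_{t+1}=L_ty_t+\omega_{t+1}$ and $v_t=u_t-K_tx_t$. Define

$$
q_{t''}=0,\qquad q_t=H_tx_t+L_t^\top q_{t+1},\qquad g_t=R_tK_tx_t+B_t^\top q_{t+1}.\tag{2}
$$

Then, on every sample path,

$$
\sum_t\big(c_t-y_t^\top H_ty_t\big)\le2(x_{t'}-y_{t'})^\top q_{t'}+\sum_t\big(2g_t^\top v_t+\alpha_1\|v_t\|^2\big).
$$

The Riccati gains need not be optimal for the switched system, so the term linear in $v_t$ need not average out. Bounding it by the estimation error leads only to a rate $n_s^{2/3}$. However, $g_t$ can be estimated after a short delay, and we will use that estimate to compensate for the linear term.

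## 4 Unknown-Modes and Unknown-Sequence ($\bar M\bar S$) Setup

### 4.1 Confidence Bound Construction

The next lemma combines the small-ball method [19] with a self-normalized bound [17].

**Lemma 8.** Let $(\mathcal G_s)$ be a filtration. For $s\le N$, let $z_s$ and $w_s$ be vectors of dimension at most $d$. Suppose that $z_s$ is $\mathcal G_s$-measurable, and that $w_s$ is $\mathcal G_{s+1}$-measurable and $\psi$-sub-Gaussian given $\mathcal G_s$. Suppose also that

$$
\mathbb P\big(|v^\top z_{s+1}|\ge c\mid\mathcal G_s\big)\ge c\quad\text{for all unit vectors }v\text{ and }1\le s<N.\tag{3}
$$

Let $V=\sum_sz_sz_s^\top$, $b\ge2$, $\ell\ge1$ and $N\ge C(d\ln(db)+\ell)$. Outside an event of probability $e^{-20\ell}$, the bound $\operatorname{tr}V\le bdN$ implies $V\succeq cNI$. For every $\zeta\ge0$, the probability is at most $e^{-\zeta}$ that both of these bounds hold and

$$
\Big\|V^{-1}\sum_sz_sw_s^\top\Big\|^2>\frac{C(d\ln b+\zeta)}{N}.
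$$

### 4.2 Learning-Based Feedback and Dwell-Time Estimates

A hat marks a quantity computed from the estimates $\hat\Theta^i$. We call $\hat\Theta^i$ *admissible* if it is stabilizable and $\hat P^i\preceq2\bar pI$. Perturbation bounds of the following type are standard [14, 18].

**Lemma 9.** If $\|\hat\Theta^i-\Theta^i\|\le\chi\le c$, then $\hat\Theta^i$ is admissible, and $\hat P^i,\hat K^i,\hat L^i,\hat H^i$ are within $C\chi$ of their true values. If the same hypothesis holds for $j$, then $|\hat\phi_{ij}(r)-\phi_{ij}(r)|\le C\chi$ for $r\le\bar\tau$.

## 5 Algorithm Design

Fix $\delta\in(0,1)$. Divide the epochs into consecutive *phases* of $n=1,2,4,\dots$ epochs. Each phase discards earlier data and uses the parameters

$$
\ell=\ln\frac{C_2mdn}{\delta},\quad \Lambda=d\ell,\quad S=\Big\lceil\sqrt{\frac{dn}{m}}+C_2\Lambda^3\Big\rceil,\quad \epsilon=C_1\sqrt{\frac\Lambda S},\quad h=\Big\lceil\frac{\ell}{\ln(1/\gamma)}\Big\rceil .
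$$

The constants $C_0$ (used below), $C_1$ and $C_2$ are chosen sufficiently large, in this order. In particular, $S\ge\bar\tau$, and $\epsilon\Lambda\le C_1/\sqrt{C_2}$ is as small as we need. Put $\mathcal D=\{D\in\mathbb R^{d_u\times d_x}:\|D\|\le\epsilon\}$.

Within a phase, group the successive visits to each mode into *sessions* of $\lceil n/m\rceil$ epochs. There are at most $2m$ sessions.

**Algorithm 1.** At the start of epoch $k$, let $i=i_k$ and $j=i_{k+1}$. Use the first rule that applies.

1. **Probe.** If the epoch opens a session, apply $u_t=K_0^ix_t+\xi_t$ for $S$ steps, with independent $\xi_t\sim\mathcal N(0,\vartheta^{-2}I)$. Replace $\hat\Theta^i$ by the least-squares estimate from these steps.
2. **Fallback.** If $j$ has not been probed in this phase, or $\hat\Theta^i$ or $\hat\Theta^j$ is inadmissible, or $\|x_{t_k}\|^2>C_0\Lambda$, apply $K_0^i$ for $\bar\tau$ steps.
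3. **Learning.** Apply the gain $\hat K^i+D_k$, with $D_k\in\mathcal D$ chosen as below, for $\hat\tau_k$ steps. Here $\hat\tau_k$ is the least $r\ge1$ with $\hat\phi_{ij}(r)\le\bar\alpha+\epsilon$, capped at $\bar\tau$.

A *run* is a maximal string of consecutive learning epochs in a phase. For $t$ in a learning epoch $k$, compute $\hat g_t$ from (2) with the estimated matrices. Start the backward recursion at the end of epoch $k+h$ or at the end of the run, whichever comes first. With $\lambda=2(1+\alpha_1)$, define

$$
f_k(D)=\frac1\lambda\sum_{t=t_k}^{t_{k+1}-1}\|\hat g_t+\lambda Dx_t\|^2 .
$$

Each session keeps $h+1$ copies of Online Newton Step on $\mathcal D$, tuned for gradient bound $C\Lambda$ and exp-concavity $1/(C\Lambda)$. Copy $k\bmod(h+1)$ supplies $D_k$. It receives $f_k$ by the end of epoch $k+h$, before it is used again.

Each probe requires one regression and one DARE. Each learning epoch requires $O(h)$ matrix operations and one convex projection in dimension $d_xd_u$. The algorithm therefore runs in polynomial time.

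**Algorithm 2** keeps rules 1 and 2. In rule 3, it chooses both $D_k\in\mathcal D$ and a dwell time in $[\hat\tau_k,\bar\tau]$ by exponential weights. It is specified in Appendix B.5.

## 6 Theoretical Guarantees

### 6.1 $(\bar\alpha,\bar\beta)$-Controllability and Dwell-Time Estimation

Rule 3 rounds the dwell time optimistically. This can miss the contraction factor $\bar\alpha$ by $O(\epsilon)$, but the state test in rule 2 lets $\bar\beta$ absorb the difference.

**Theorem 10.** With probability at least $1-\delta$, either algorithm makes the switching $(\bar\alpha,\bar\beta)$-controllable with $\bar\beta=2\max_i\operatorname{tr}P^i_{K_0^i}$. In learning epochs, $\bar\beta$ can be replaced by $1+J^{i_k}$. On the same event, every learning epoch has $\hat\tau_k\le\tau^*_k$, with equality if $2\epsilon<\Delta$.

### 6.2 Regret Bound Analysis

Let $\ell_s=\ln(2mdn_s/\delta)$ and $\Lambda_s=d\ell_s$. All expectations below are unconditional, so they include the event on which estimation fails.

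**Theorem 11 (Main theorem).** Under Assumptions 1 and 2, Algorithm 1 has the following guarantees.

(a) For every fixed or adaptive sequence,

$$
\mathbb E\mathcal R\le C\sqrt{d^3mn_s}+Cm\Lambda_s^5\Delta^{-4}.
$$

Moreover, with probability at least $1-\delta$,

$$
\mathcal R\le C\ell_s^2\sqrt{d^3mn_s}+Cm\Lambda_s^5\Delta^{-4}.
$$

(b) For every fixed sequence, whatever the value of $\Delta$,

$$
\max\{\mathbb E\mathcal R,\ \mathbb E\mathcal C-\bar{\mathcal C}\}\le C\ell_s\sqrt{d^3mn_s}+Cdn_m+Cm\Lambda_s^5 .
$$

**Theorem 12.** Under Assumptions 1 and 2, for every fixed sequence, Algorithm 2 satisfies

$$
\mathbb E\mathcal R\le C\Lambda_s^3\sqrt{mn_s}+Cm\Lambda_s^5 .
$$

### 6.3 Lower Bounds

The following bounds apply to every causal algorithm. It need not be safe, and it may decide to switch after seeing the current state. In this theorem the constants depend only on $\bar\alpha$.

**Theorem 13.**

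(a) Let $m\ge2$, $d_x=d_u$ and $n_s\ge Cmd$. For every algorithm there are an instance with Gaussian noise, $\psi=\alpha_1=\vartheta=\Delta=1$ and $\bar p=2$, and a fixed sequence with $n_m=0$, such that

$$
\mathbb E\mathcal R\ge\mathbb E\mathcal C-\bar{\mathcal C}\ge c\sqrt{d^3mn_s}.
$$

(b) There is a scalar two-mode instance with the following property. On the alternating sequence of even length $n_s$, we have $n_m=n_s/2$, and every algorithm has $\mathbb E\mathcal C-\bar{\mathcal C}\ge cn_m-4$, even if it knows the dynamics.

Consequently, for $d_x=d_u$ and $n_s\ge Cm\Lambda_s^{10}\Delta^{-8}$, the minimax expected regret over instances with rounding gap at least $\Delta$ is $\Theta(\sqrt{d^3mn_s})$. Part (b) and Theorem 12 together show that the term $n_m$ in (1) comes from replacing $\mathcal C^*$ by $\bar{\mathcal C}$.

## 7 Conclusion

Safe switching among unknown linear modes has optimal regret of order $\sqrt{mn_s}$, however many switches are malignant. The upper bound rests on optimistic rounding of the dwell times and on an online correction of the estimated Riccati gains. We have not determined whether a square-root bound free of both $n_m$ and $\Delta$ is attainable in polynomial time, or against adaptive sequences.

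## Appendix A. Preliminaries and Supplementary Results

We use four published results.

**(F1)** [11] A $\psi$-sub-Gaussian vector $w$ of dimension at most $d$ satisfies $\mathbb Ee^{c\|w\|^2}\le e^d$. In particular, $\mathbb E\|w\|^4\le Cd^2$.

**(F2)** [17, Theorem 1] Under the measurability and sub-Gaussian hypotheses of Lemma 8, fix a unit vector $v$. With probability at least $1-e^{-\zeta}$,

$$
\Big\|(V+NI)^{-1/2}\sum_sz_sw_s^\top v\Big\|^2\le\psi^2\big(\ln\det(I+V/N)+2\zeta\big).
$$

**(F3)** [9] Consider any $n$ losses that are $\alpha$-exp-concave, with gradient norms at most $G$, on a compact convex set of diameter at most $D_0$ in $\mathbb R^N$. The deterministic Online Newton Step algorithm has regret $O\big((\alpha^{-1}+GD_0)N\ln(2n)\big)$ against every fixed point of the set.

**(F4)** [10] For any $n$ loss vectors in $[0,1]^N$, exponential weights with rate $\eta$ has weighted-average loss at most that of the best expert plus $\eta^{-1}\ln N+\eta n$.

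We also need the usual completion of squares. For any input, with $v_t=u_t-K_tx_t$ and $G_t=R_t+B_t^\top P_tB_t$, the DARE gives

$$
\mathbb E\big[c_t+x_{t+1}^\top P_tx_{t+1}\mid\mathcal F_t,u_t\big]=x_t^\top P_tx_t+\operatorname{tr}P_t+v_t^\top G_tv_t .
$$

Let $T=t_{n_s}$. If $\mathbb E\mathcal C$ and $\mathbb ET$ are finite, summing over $t<T$ yields

$$
\mathbb E\mathcal C=\mathbb E\Big[\sum_k\tau_kJ^{i_k}+\sum_{t<T}v_t^\top G_tv_t+\sum_{k=1}^{n_s-1}x_{t_k}^\top(P^{i_k}-P^{i_{k-1}})x_{t_k}-x_T^\top P^{i_{n_s-1}}x_T\Big].\tag{4}
$$

## Appendix B. Omitted Proofs

### B.1 Proofs of Section 3

**Proof of Lemma 4.** Write $P=P^i_K$ and $H=Q^i+K^\top R^iK$. The first two bounds follow from $P=\sum_r(L^r)^\top HL^r$ and $H\succeq I+K^\top K$.

With $\eta=\underline\lambda(H)/\overline\lambda(P)\ge1/\bar p$, we have $L^\top PL=P-H\preceq(1-\eta)P$. Hence

$$
\|L^r\|^2\le(1-\eta)^r\,\overline\lambda(P)/\underline\lambda(P).
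$$

The remaining claims follow from $1\le\rho_j\le\bar p$ and $\bar p^2(1-1/\bar p)^{\bar\tau}\le\bar\alpha\le\gamma^{2\bar\tau}$. ∎

**Proof of Lemma 6.** By Lemma 4, the state covariances of the benchmark at its switching times satisfy $\|\Sigma_{k+1}\|\le\bar\alpha\|\Sigma_k\|+\bar p^2$. Thus $\|\Sigma_k\|\le C$.

Apply (4) to the benchmark, for which $v_t=0$. The terminal term and each malignant switch contribute at most $Cd$ in absolute value. A benign switch contributes at most $C(J^{i_{k-1}}-J^{i_k})$ in absolute value. The sequence $J^{i_k}$ stays in $[0,\bar pd]$ and increases only at malignant switches. Its total decrease is therefore at most $\bar pd(1+n_m)$. ∎

**Proof of Lemma 7.** Let $e_t=x_t-y_t$, so that $e_{t+1}=L_te_t+B_tv_t$. Expanding the cost gives

$$
c_t-y_t^\top H_ty_t=2e_t^\top H_tx_t-e_t^\top H_te_t+2v_t^\top R_tK_tx_t+v_t^\top R_tv_t .
$$

By (2),

$$
e_t^\top H_tx_t=e_t^\top q_t-e_{t+1}^\top q_{t+1}+v_t^\top B_t^\top q_{t+1}.
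$$

Drop the term $-e_t^\top H_te_t$ and sum over $t$. ∎

### B.2 Proofs of Section 4

**Proof of Lemma 8.** Fix a unit vector $v$. By (3) and Azuma's inequality, $\|V^{1/2}v\|\ge2c'\sqrt N$ except with probability $e^{-c'N}$, for a constant $c'>0$. When $\operatorname{tr}V\le bdN$, the map $v\mapsto\|V^{1/2}v\|$ is $\sqrt{bdN}$-Lipschitz. A union bound over a $c'/\sqrt{bd}$-net of the sphere, of size at most $(C\sqrt{bd})^d$, proves the first claim.

When both bounds on $V$ hold,

$$
\ln\det(I+V/N)\le d\ln(1+b),\qquad V^{-2}\preceq\frac CN(V+NI)^{-1}.
$$

The second claim follows from (F2) and a union bound over a $1/2$-net of size at most $5^d$. ∎

**Proof of Lemma 9.** Omit the mode index and let $M=\hat A+\hat BK$. Since $\|M-L\|\le C\chi$ and $H\succeq I$, we have $P-M^\top PM\succeq(1-C\chi)H$. So $K$ stabilizes $\hat\Theta$, and optimality gives $\hat P\preceq P/(1-C\chi)\preceq2\bar pI$. In particular, $\|\hat K\|^2\le2\bar p$.

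Exchanging the two systems gives $P\preceq\hat P/(1-C\chi)$, so $\|\hat P-P\|\le C\chi$. The other bounds follow from $K=-(R+B^\top PB)^{-1}B^\top PA$, Weyl's inequality, and $R,P,\hat P\succeq I$. ∎

### B.3 Stability Analysis

Fix a phase. If the sequence ends inside it, extend the sequence arbitrarily when defining the events below. Call the current estimates *accurate* if they are admissible and the errors in $\hat\Theta^i$, $\hat K^i$ and $\hat\phi_{ij}(r)$, for $r\le\bar\tau$, are at most $\epsilon$.

For accurate estimates, with $i=i_k$ and $j=i_{k+1}$, rule 3 gives

$$
\hat\tau_k\le\tau_k^*,\qquad \phi_{ij}(\hat\tau_k)\le\bar\alpha+2\epsilon,\qquad \hat\tau_k=\tau^*_k\ \text{ if }2\epsilon<\Delta.\tag{5}
$$

The last claim holds because $\hat\tau_k<\tau_k^*$ would imply $\phi_{ij}(\hat\tau_k)\ge\bar\alpha+\Delta$.

Suppose also that $\|\tilde L-L^i\|\le C\epsilon$, with $C$ independent of $C_2$. Then $\|\tilde L^r-(L^i)^r\|\le C\epsilon$ for $r\le\bar\tau$. By Lemma 4 and (5), for $C_2$ large,

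$$
\|\tilde L^\tau\|^2\le\bar\alpha+C\epsilon\le\gamma^{2\bar\tau}\qquad\text{whenever }\hat\tau_k\le\tau\le\bar\tau .\tag{6}
$$

Now use one such matrix and one such dwell time in each of several consecutive epochs. Any time interval meets at most two epochs incompletely, so

$$
\text{the product over any }r\text{ consecutive steps has norm at most }C\gamma^r.\tag{7}
$$

For a learning step $t$, let $\chi_t=\|\hat\Theta_t-\Theta_t\|$. Let $\sum'$ denote summation over the learning steps of the phase.

**Lemma 14.** For either algorithm, each phase has an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-16\ell}$ and the following properties.

1. On $\mathcal E$, all estimates of the phase are accurate, and the state test in rule 2 is never triggered. All states and inputs of the learner and the benchmark have squared norm at most $C\Lambda$.
2. On $\mathcal E$, there are at most $3m$ non-learning epochs and at most $3m$ runs. The non-learning epochs cost at most $CmdS\le C(\sqrt{d^3mn}+m\Lambda^4)$ in total.
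3. We have $\mathbb E[1_{\mathcal E}\sum'\chi_t^4]\le Cnd^2/S^2$ and $\mathbb E[1_{\mathcal E}\sum'\|x_t\|^4]\le Cnd^2$. Also, $\mathbb E[1_{\mathcal E}\|x_{t_{k+1}}\|^4]\le Cd^2$ for every epoch $k$ of the phase.
4. Summing over all steps of the phase, $\mathbb E\big[1_{\mathcal E^c}\sum_t(d+\|x_t\|^2+\|u_t\|^2+\|x_{t+1}\|^2)\big]\le C$.

**Proof.** Until $C_0$ and $C_1$ have been fixed, the constants in this proof do not depend on $C_0,C_1,C_2$.

*Noise.* At most $2nS\le e^{6\ell}$ steps occur from time zero to the end of the phase. Let $W$ be the largest norm of a disturbance or exploration vector up to that point, including those of the benchmark. By (F1), $\mathbb EW^4\le C\Lambda^2$, and $W^2\le C\Lambda$ except with probability $e^{-20\ell}$. Iterating (F1) also shows that each probe has $\sum_t(\|\omega_{t+1}\|^2+\|\xi_t\|^2)\le CdS$, except with probability $e^{-20\ell}$.

*A bound on every path.* A learning epoch starts with $\|x\|^2\le C_0\Lambda$, lasts at most $\bar\tau$ steps, and uses a gain of norm at most $\sqrt{2\bar p}+1$. By Lemma 4, every other epoch satisfies $\|x_{t_{k+1}}\|\le\sqrt{\bar\alpha}\|x_{t_k}\|+CW$, with intermediate states bounded by $C(\|x_{t_k}\|+W)$. The latter bounds also hold for every epoch of the benchmark. So the benchmark state has norm at most $CW$, and, whatever the estimates,

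$$
\|x_t\|+\|u_t\|\le C\big(\sqrt{C_0\Lambda}+W\big).\tag{8}
$$

*Estimation.* During a probe let $z_t=(x_t,u_t)$, and let $v=(v_1,v_2)$ be a unit vector. Given $\mathcal F_t$ and $u_t$, the centered part of $v^\top z_{t+1}$ is

$$
(v_1+K_0^{i\top}v_2)^\top\omega_{t+1}+v_2^\top\xi_{t+1}.
$$

It has variance at least $c$ and fourth moment at most $C$. The Paley–Zygmund inequality, applied to $(v^\top z_{t+1})^2$, gives (3).

On the noise events, Lemma 4 and (8) give $\operatorname{tr}V\le C(C_0\Lambda+dS)\le CdS$. Apply Lemma 8 to each probe, conditionally on its starting history, with $b=C$ and $\zeta=20\ell$. Let $\mathcal E$ be the intersection of the resulting good events with the noise events. There are at most $n$ probes, so

$$
\mathbb P(\mathcal E^c)\le(1+3n)e^{-20\ell}\le e^{-16\ell}.
$$

On $\mathcal E$, every estimation error is at most $C\sqrt{\Lambda/S}$. By Lemma 9, the estimates are accurate once $C_1$ is large. Integrating the tail bound of Lemma 8 shows that the error $\chi$ of each session satisfies $\mathbb E[1_{\mathcal E}\chi^4]\le Cd^2/S^2$. There are at most $2m$ sessions, each with at most $\bar\tau n/m$ learning steps. This proves the first bound in part 3.

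*States.* Set $\xi_t=0$ outside probes, and let

$$
U_k=\sum_{r=0}^{\tau_k-1}\gamma^{\tau_k-1-r}\big(\|\omega_{t_k+r+1}\|+\|\xi_{t_k+r}\|\big).
$$

Then $U_k\le CW$. Since $\tau_k$ is $\mathcal F_{t_k}$-measurable, the conditional Minkowski inequality gives $\mathbb EU_k^4\le Cd^2$.

The first epoch $k_0$ of the phase is a probe. On $\mathcal E$, by (8), its $S$ steps reduce the contribution of $x_{t_{k_0}}$ to norm at most one. Lemma 4 and (6) now give, on $\mathcal E$,

$$
\|x_{t_{k+1}}\|\le1+C\sum_{l=k_0}^k\gamma^{k-l}U_l\le C\sqrt\Lambda .
$$

Choosing $C_0$ larger than the square of the last constant proves part 1. Inside a learning epoch, $\|x_t\|\le C(\|x_{t_k}\|+U_k)$. Minkowski's inequality then gives the rest of part 3.

*Counting.* On $\mathcal E$, a fallback occurs only when the next mode has not been probed in the phase. This happens at most once for each next mode. There are at most $2m$ probes, each costing at most $\alpha_1\operatorname{tr}V\le CdS$. Every run is preceded by a non-learning epoch. This proves part 2.

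Finally, (8) and Cauchy–Schwarz bound the expectation in part 4 by $Ce^{6\ell}\Lambda e^{-8\ell}\le C$. ∎

**Proof of Theorem 10.** The failure probabilities of all phases sum to at most $\delta$. Work on the intersection of their good events. The dwell-time claims are (5).

In a learning epoch, the closed-loop matrix $\tilde L$ and the dwell time $\tau_k$ are $\mathcal F_{t_k}$-measurable. By (6) and Lemma 4,

$$
\mathbb E\big[\|x_{t_{k+1}}\|^2\mid\mathcal F_{t_k}\big]=\|\tilde L^{\tau_k}x_{t_k}\|^2+\sum_{r<\tau_k}\|\tilde L^r\|_F^2\le\bar\alpha\|x_{t_k}\|^2+J^{i_k}+C\epsilon(C_0\Lambda+d).
$$

The last term is at most one for $C_2$ large. Every other epoch uses $K_0^i$ for at least $\bar\tau$ steps, and its total noise $\omega_{t+1}+B^i\xi_t$ has covariance at most $2I$. Lemma 4 gives the claim for these epochs. ∎

### B.4 Regret Bound Analysis

**Proof of Theorem 11(a).** Fix a phase and work on $\mathcal E$. Benchmark costs are nonnegative, so Lemma 14(2) bounds the regret of the non-learning epochs.

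If $2\epsilon\ge\Delta$, then $\sqrt{dn/m}\le S\le C\Lambda\Delta^{-2}$. The learning epochs of such a phase cost at most $Cn\Lambda\le Cm\Lambda^3\Delta^{-4}$.

Suppose now that $2\epsilon<\Delta$. By (5), the learner and the benchmark have the same dwell times and disturbances along each run. Apply Lemma 7 to each run, ending the last one when the sequence ends. Each boundary term is at most $C\Lambda$, by (7) and Lemma 14(1). The regret of the learning epochs is therefore at most

$$
Cm\Lambda+{\sum}'\big(2g_t^\top v_t+\alpha_1\|v_t\|^2\big).\tag{9}
$$

*Reduction to online regression.* The matrix $D^*=K^i-\hat K^i$ is constant within a session and belongs to $\mathcal D$. In epoch $k$ we have $v_t=(D_k-D^*)x_t$. Use the inequalities

$$
2g_t^\top v_t\le2\hat g_t^\top v_t+\|g_t-\hat g_t\|^2+\|v_t\|^2,\qquad \|v_t\|^2\le2\|D_kx_t\|^2+2\|D^*x_t\|^2 .
$$

Since $\lambda=2(1+\alpha_1)$, epoch $k$ contributes to the sum in (9) at most

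$$
f_k(D_k)-f_k(D^*)+\sum_{t=t_k}^{t_{k+1}-1}\big(2\lambda\|D^*x_t\|^2+\|g_t-\hat g_t\|^2\big).\tag{10}
$$

*The regression term.* Applying (7) to the matrices $\hat L_t$ gives $\|\hat g_t\|^2\le C\Lambda$. Hence $f_k\le C\Lambda$ and $\|\nabla f_k\|_F\le C\Lambda$ on $\mathcal D$.

As the squared norm of an affine map, $f_k$ satisfies $\nabla f_k\nabla f_k^\top\preceq2f_k\nabla^2f_k$. It is therefore $1/(C\Lambda)$-exp-concave. The Frobenius diameter of $\mathcal D$ is at most $2\sqrt d\,\epsilon\le2$.

The bound (F3) holds for every loss sequence, so the dependence of $f_k$ on the learner's decisions is harmless. Summing it over the copies and sessions gives

$$
\sum_k\big(f_k(D_k)-f_k(D^*)\big)\le2m(h+1)\cdot C\Lambda d^2\ell\le Cm\Lambda^3 .\tag{11}
$$

*The quadratic terms.* Put

$$
Y=\Big({\sum}'\chi_t^4\Big)^{1/2}\Big({\sum}'\|x_t\|^4\Big)^{1/2}.
$$

Lemma 9 gives $\sum'\|D^*x_t\|^2\le CY$. On a run ending at $t''$,

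$$
g_t=R_tK_tx_t+B_t^\top\sum_{t<s<t''}(L_{s-1}\cdots L_{t+1})^\top H_sx_s .
$$

Replace the factors by their estimates one at a time, in order. Bound the true product on one side and the estimated product on the other by (7). The terms omitted from $\hat g_t$ have $s-t>h$. Thus

$$
\|g_t-\hat g_t\|\le C\sum_{t\le r\le s<t''}\gamma^{s-t}\chi_r\|x_s\|+C\gamma^h\sqrt\Lambda .
$$

The weights $\gamma^{s-t}$ have bounded sum over the pairs $(r,s)$. Square using Cauchy–Schwarz, and then sum over $t$. With $r$ and $s$ ranging over steps of a common run, this gives

$$
{\sum}'\|g_t-\hat g_t\|^2\le C\sum_{r\le s}\gamma^{s-r}\chi_r^2\|x_s\|^2+Cn\gamma^{2h}\Lambda\le CY+C\Lambda .\tag{12}
$$

The last step is Cauchy–Schwarz for each fixed lag $s-r$.

*Conclusion.* Combining the two cases with (9)–(12), the regret of any phase is, on $\mathcal E$, at most

$$
CY+C\sqrt{d^3mn}+Cm\Lambda^4\Delta^{-4}.
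$$

On $\mathcal E$ we have $Y\le Cn\Lambda^2/S\le C\ell^2\sqrt{d^3mn}$. By Lemma 14(3) and Cauchy–Schwarz,

$$
\mathbb E[1_{\mathcal E}Y]\le Cnd^2/S\le C\sqrt{d^3mn}.
$$

By Lemma 14(4), the event $\mathcal E^c$ adds at most $C$ to the expected regret. The phases that are entered have $n\le n_s$ and $\ell\le C\ell_s$. There are at most $C\ell_s$ of them, and their values of $\sqrt n$ sum to at most $C\sqrt{n_s}$. Both claims follow. ∎

**Proof of Theorem 11(b).** Subtract $\bar{\mathcal C}$ from (4), and consider one phase on $\mathcal E$.

Learning epochs have $\tau_k\le\tau_k^*$ by (5). The other epochs contribute at most $CmdS$ to the first two sums of (4), by Lemma 14(2). In learning steps $\|v_t\|\le2\epsilon\|x_t\|$, so Lemma 14(3) gives

$$
\mathbb E\Big[1_{\mathcal E}{\sum}'v_t^\top G_tv_t\Big]\le C\epsilon^2nd\le C\ell\sqrt{d^3mn}.
$$

The event $\mathcal E^c$ contributes at most $C$ to these two sums.

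In the third sum, benign switches contribute nonpositive terms. Each malignant switch contributes at most $\bar p\,\mathbb E\|x_{t_k}\|^2\le Cd$, by Lemma 14(3)–(4). The terminal term is nonpositive. Summing over phases bounds $\mathbb E\mathcal C-\bar{\mathcal C}$, and Lemma 6 transfers the bound to $\mathbb E\mathcal R$. ∎

### B.5 Algorithm 2 and Proof of Theorem 12

Fix a phase. An epoch is *regular* if it is not a probe and its next mode has been probed in the phase. A *block* is a maximal string of consecutive regular epochs. For a fixed sequence, the sessions and blocks are deterministic. On $\mathcal E$, the blocks are exactly the runs. The estimates $\hat\Theta^i$ do not change within a block. Sums over epochs in this subsection range over regular epochs.

**Experts.** An expert $\pi$ consists of two parts:

- for each of the at most $2m$ sessions, a matrix $D$ from a fixed $\epsilon/n$-net of $\mathcal D$ of size at most $(3n)^{d^2}$;
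- a table $(\tau^\pi_{ij})$ with entries in $\{1,\dots,\bar\tau\}$, all of whose rows are nondecreasing in some common ordering of the modes $j$.

The true table $(\tau^*_{ij})$ is of this form, with the modes ordered by $\rho_j$. There are at most $m!\,(m+1)^{m\bar\tau}$ such tables. The logarithm of the number of experts is therefore at most $Cmd^2\ell$.

In a regular epoch $k$, the expert proposes the gain $\tilde K=\hat K+D$, where $D$ is its matrix for the current session. It proposes the dwell time $\max\{\tau^\pi_{i_ki_{k+1}},\hat\tau_k\}$.

**Losses.** Start with $\Sigma=0$ at the beginning of the block. Along the proposals of $\pi$, iterate

$$
\Sigma\leftarrow\tilde L\Sigma\tilde L^\top+I,\qquad \tilde L=A+B\tilde K .
$$

Let $\mathcal L_k(\pi)$ be the sum of $\operatorname{tr}((Q+\tilde K^\top R\tilde K)\Sigma)$ over the steps of epoch $k$.

To estimate this loss, each session maintains an estimate $F$ of $A+B\hat K$, initially $\hat A+\hat B\hat K$. After $S,2S,4S,\dots$ regular epochs of the session, refit $F$ by regressing $x_{t_k+1}-\hat BD_kx_{t_k}$ on $x_{t_k}$ over those epochs. Here $D_k$ is the matrix proposed by the expert selected in epoch $k$.

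Define $\hat{\mathcal L}_k(\pi)$ by replacing $\tilde L$ in each epoch with $F+\hat BD$, using the value of $F$ in force in that epoch. Truncate the result at $C_3d$, for a large constant $C_3$. Set it to zero if some required estimate is undefined.

**Selection.** Put

$$
\beta_k(\pi)=\exp\Big(-\sqrt{\frac mn}\,\frac{\hat{\mathcal L}_k(\pi)}{C_3d}\Big),\qquad \mu_k(\pi)\propto\prod_{l<k}\beta_l(\pi).
$$

Draw $\pi_k\sim\mu_k$ afresh at the start of each block and after each refit. In other regular epochs, keep $\pi_{k-1}$ with probability $\beta_{k-1}(\pi_{k-1})$, and otherwise draw from $\mu_k$. In rule 3, Algorithm 2 follows the proposal of $\pi_k$.

**Proof of Theorem 12.**

*Step 1: accuracy of the losses.* Consider a refit from $N\ge S$ samples. Dwell times are chosen at the start of each epoch, so $t_k-1$ is a stopping time. Each regressor $x_{t_k}$ thus contains a fresh disturbance, and (3) holds as in Lemma 14.

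Apply Lemma 8 with $b=C_0\ell$ and $\zeta=20\ell$. Add its good events, for at most $n$ refits, to $\mathcal E$. The failure probability stays below $e^{-16\ell}$, so Lemma 14 remains valid.

On $\mathcal E$, the regression residual is $\omega_{t_k+1}+(B-\hat B)D_kx_{t_k}$. The first part causes an error of at most $C\sqrt{\Lambda/N}$ in $F$. The second part has norm at most $C\epsilon^2\sqrt\Lambda$. Since $V\succeq cNI$, it causes an error of the same order.

Let $\theta_k=\sup_{D\in\mathcal D}\|F+\hat BD-A-B(\hat K+D)\|$ in epoch $k$. If $k$ is the $N$th regular epoch of its session, then on $\mathcal E$,

$$
\theta_k\le C\sqrt{\frac{\Lambda}{\max\{N,S\}}}+C\epsilon^2\sqrt\Lambda\le C\epsilon .
$$

Summing over sessions gives $\sum_k\theta_k\le C\Lambda^{3/2}\sqrt{mn}$.

By (7), the true and estimated covariances have norm at most $C$, so the truncation is inactive for $C_3$ large. Their difference obeys the true covariance recursion with $I$ replaced by a forcing term of norm at most $C\theta_l$ in epoch $l$. Hence, on $\mathcal E$,

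$$
\sum_k\max_\pi|\hat{\mathcal L}_k(\pi)-\mathcal L_k(\pi)|\le Cd\sum_k\sum_{l\le k}\gamma^{k-l}\theta_l\le C\Lambda^3\sqrt{mn}.\tag{13}
$$

*Step 2: a good expert.* On $\mathcal E$, take the true table and, in each session, the net point nearest to $K-\hat K$. By (5), this expert $\pi^*$ uses the dwell times $\tau^*_k$. Its gains are within $1/n$ of the Riccati gains. The benchmark enters each block with a positive semidefinite covariance, whereas $\mathcal L_k$ starts from zero. The covariance comparison of Step 1 therefore gives

$$
\sum_k\mathcal L_k(\pi^*)\le\sum_k\mathbb E\mathcal C_k^*+Cd,\tag{14}
$$

where $\mathcal C_k^*$ is the cost of the benchmark in epoch $k$.

*Step 3: exponential weights.* The fresh draws occur at deterministic epochs. Condition on the history just before one of them. Until the next fresh draw, all $\hat{\mathcal L}_k$ and $\mu_k$ are determined by this history and the fixed sequence.

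Let $Z=\sum_\pi\mu_{k-1}(\pi)\beta_{k-1}(\pi)$. The identity $\mu_{k-1}\beta_{k-1}+(1-Z)\mu_k=\mu_k$ shows by induction that $\pi_k$ has conditional law $\mu_k$. Applying (F4) on each path yields

$$
\mathbb E\sum_k\hat{\mathcal L}_k(\pi_k)\le\mathbb E\min_\pi\sum_k\hat{\mathcal L}_k(\pi)+Cd^3\ell\sqrt{mn}.
$$

Together with (13), (14) and $dn\,\mathbb P(\mathcal E^c)\le1$, this gives

$$
\mathbb E\Big[1_{\mathcal E}\sum_k\mathcal L_k(\pi_k)\Big]\le\sum_k\mathbb E\mathcal C^*_k+C\Lambda^3\sqrt{mn}.\tag{15}
$$

There are at most $3m$ blocks and $Cm\ell$ refits. Every other regular epoch has a draw with probability at most $\sqrt{m/n}$. So the expected number of draws is at most $\sqrt{mn}+Cm\ell$.

*Step 4: actual costs.* Let $\mathcal C_k$ be the learner's cost in epoch $k$. On $\mathcal E$, the first $h$ epochs of all blocks together cost at most $Cmh\Lambda$.

For any other regular epoch $k$, consider an auxiliary trajectory. It starts at $x_{t_{k-h}}$, follows $\pi_{k-h}$ through epoch $k$, and uses the disturbances $\omega_{t_{k-h}+1},\omega_{t_{k-h}+2},\dots$, extended by independent Gaussian vectors if necessary. Let $\mathcal C_k'$ be its cost in epoch $k$.

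Let $\mathcal A\supseteq\mathcal E$ be the event that the estimates of the block are accurate and $\|x_{t_{k-h}}\|^2\le C_0\Lambda$. This event is $\mathcal F_{t_{k-h}}$-measurable. On $\mathcal A$, (7) gives $\mathcal L_k\le Cd$ and

$$
\mathbb E[\mathcal C_k'\mid\mathcal F_{t_{k-h}}]\le\mathcal L_k(\pi_{k-h})+C\gamma^{2h}\Lambda .
$$

On $\mathcal E$, if no draw occurs in epochs $k-h+1,\dots,k$, then $\mathcal C_k=\mathcal C_k'$ and $\pi_k=\pi_{k-h}$. In any case, $\mathcal C_k\le C\Lambda$ on $\mathcal E$. Therefore

$$
\mathbb E[1_{\mathcal E}\mathcal C_k]\le\mathbb E[1_{\mathcal E}\mathcal L_k(\pi_k)]+C\Lambda\,\mathbb P(\text{a draw in these epochs})+C\Lambda/n .
$$

Each draw is counted for at most $h$ values of $k$. Sum over $k$, and use (15) and Lemma 14(2) and (4). The expected regret of the phase is at most $C\Lambda^3\sqrt{mn}+Cm\Lambda^4$. Summing over phases completes the proof. ∎

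### B.6 Lower Bounds

Throughout, let $a=\min\{\sqrt{\bar\alpha},1/50\}$ and write $n=n_s$.

**Proof of Theorem 13(a).**

*The instances.* Let $b=(md_x/(1000n))^{1/4}$, which is at most $1/10$ for $n\ge Cmd$. Take standard Gaussian noise, the sequence $i_k=k\bmod m$, and

$$
Q^i=R^i=I,\qquad A^i=aI,\qquad B^i=bO^i,\qquad K_0^i=0,
$$

where the $O^i$ are independent Haar-distributed orthogonal matrices.

The DARE gives $P^i=pI$ for all $i$, where $p=1+a^2p/(1+pb^2)\in[1,2]$. It also gives

$$
K^i=-\kappa O^{i\top},\qquad \kappa=\frac{abp}{1+pb^2}\in[ab/2,\,b],\qquad L^i=\frac{a}{1+pb^2}I .
$$

Thus $\rho_i=1$ and $\phi_{ij}(1)=\|L^i\|^2\le\bar\alpha$. All dwell times equal one, $\Delta=1$, and $n_m=0$. By (4), $\mathbb E\mathcal C^*\le\bar{\mathcal C}=pd_xn$.

From now on, expectations include the prior on the $O^i$. It suffices to bound $\mathbb E\mathcal C-\bar{\mathcal C}$ from below, and we may assume that $\mathbb E\mathcal C<\infty$. Since $\min\{1,\|x_{t+1}\|^2\}$ always has conditional mean at least $c$, we have $c\,\mathbb ET\le\mathbb E\mathcal C+1$. So (4) applies.

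*Reduction to input errors and extra steps.* Define

$$
\Gamma=d_x\,\mathbb E(T-n)+\mathbb E\sum_{t<T}\|v_t\|^2 .
$$

Equation (4) gives

$$
\mathbb E\mathcal C\le2d_xn+2\Gamma,\qquad \mathbb E\mathcal C-\bar{\mathcal C}\ge\Gamma-2\,\mathbb E\|x_T\|^2 .
$$

Unrolling $x_{t+1}=L_tx_t+B_tv_t+\omega_{t+1}$ gives

$$
\|x_T\|^2\le3b^2\sum_{t<T}\|v_t\|^2+3\max_{t\le T}\|\omega_t\|^2 .
$$

By Wald's identity for eighth moments and Jensen's inequality, the maximum has mean at most $Cd_x(\mathbb ET)^{1/4}$. Young's inequality now yields

$$
\mathbb E\mathcal C-\bar{\mathcal C}\ge\Gamma/2-Cd_xn^{1/4}.\tag{16}
$$

We claim that $\Gamma\ge\kappa^2d_xn/10$. Suppose otherwise. Then $\mathbb E\mathcal C\le3d_xn$ and $\mathbb E(T-n)\le\kappa^2n/10$.

*The data carry little information.* Let $\mathcal H$ consist of all observed states, inputs and switching times, together with the random seed of the algorithm. Let $\mathsf I$ be the mutual information between $\mathcal H$ and $(O^i)_i$. It is at most the mean Kullback–Leibler divergence of the conditional law of $\mathcal H$ from its law when every $B^i$ is zero. By the chain rule,

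$$
\mathsf I\le\frac{b^2}2\,\mathbb E\sum_{t<T}\|u_t\|^2\le b^2(\kappa^2\,\mathbb E\mathcal C+\Gamma)\le4b^4d_xn=0.004\,md_x^2 .
$$

We next use a classical Gaussian comparison [12]. A standard Gaussian $d_x\times d_x$ matrix has polar decomposition $G=O|G|$, where $O$ is Haar and independent of $|G|$. Also $\mathbb E|G|=\mu I$ for some $\mu>0$. Since $\mathbb E\operatorname{tr}|G|^2=d_x^2$ and $\mathbb E\operatorname{tr}|G|^4\le3d_x^3$, Hölder's inequality gives $\mu^2\ge d_x/3$. As $\mathbb E[G\mid O]=\mu O$, Jensen's inequality gives, for every matrix $M$,

$$
\mathbb E\,e^{\operatorname{tr}(M^\top O)}\le e^{3\|M\|_F^2/(2d_x)} .
$$

Let $\bar O^i=\mathbb E[O^i\mid\mathcal H]$. For each value of $\mathcal H$, apply the Donsker–Varadhan inequality with the test function $\frac{d_x}3\sum_i\operatorname{tr}(\bar O^{i\top}O^i)$. It shows that the divergence of the posterior from the prior is at least $\frac{d_x}6\sum_i\|\bar O^i\|_F^2$. Hence

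$$
\mathbb E\sum_i\|\bar O^i\|_F^2\le6\,\mathsf I/d_x\le0.024\,md_x .\tag{17}
$$

*The input errors are large.* Put $\Pi_i=I-\bar O^i\bar O^{i\top}$, so that $0\preceq\Pi_i\preceq I$. In mode $i$ we have $v_t=u_t+\kappa O^{i\top}x_t$. Its conditional variance given $\mathcal H$ is $\kappa^2x_t^\top\Pi_ix_t$. Therefore

$$
\Gamma\ge\kappa^2\,\mathbb E\sum_{k=1}^{n-1}x_{t_k}^\top\Pi_{i_k}x_{t_k}.\tag{18}
$$

The vectors $w_k=\omega_{t_{k-1}+1}$ are independent standard Gaussians. If $\tau_{k-1}=1$, then $\|x_{t_k}-w_k\|^2\le(a^2+b^2)c_{t_{k-1}}\le0.02\,c_{t_{k-1}}$. So in all cases,

$$
x_{t_k}^\top\Pi_{i_k}x_{t_k}\ge\tfrac12w_k^\top\Pi_{i_k}w_k-\tfrac12\|w_k\|^2\,1\{\tau_{k-1}>1\}-0.02\,c_{t_{k-1}}.\tag{19}
$$

By Cauchy–Schwarz,

$$
\mathbb E\sum_k\|w_k\|^2\,1\{\tau_{k-1}>1\}\le\sqrt{3d_x^2n\,\mathbb E(T-n)}\le0.1\,d_xn .
$$

Let $N_i\le2n/m$ count the indices $1\le k<n$ with $i_k=i$, and let $W_i$ be the sum of $w_kw_k^\top$ over these indices. Then

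$$
\mathbb E\|W_i-N_iI\|_F^2\le2N_id_x^2,\qquad \operatorname{tr}(\Pi_iW_i)\ge N_i\operatorname{tr}\Pi_i-\sqrt{d_x}\,\|W_i-N_iI\|_F .
$$

Using (17) and $n\ge Cmd$, we obtain

$$
\mathbb E\sum_kw_k^\top\Pi_{i_k}w_k\ge(n-1)d_x-0.048\,d_xn-\sqrt{2d_x^3mn}\ge0.9\,d_xn .
$$

Now (18) and (19) give $\Gamma\ge(0.45-0.05-0.06)\kappa^2d_xn$, a contradiction. Thus

$$
\Gamma\ge\kappa^2d_xn/10\ge c\sqrt{d_x^3mn}.
$$

For $n\ge C$, this dominates the error term in (16). Some choice of the matrices $O^i$ therefore satisfies the claimed bound. ∎

**Proof of Theorem 13(b).** Let the disturbances be independent uniform signs. Take $B^1=B^2=0$, $R^1=R^2=1$, $(A^1,Q^1)=(a,1)$ and $(A^2,Q^2)=(0,2)$. Then $J^1=1/(1-a^2)<2=J^2$, and all benchmark dwell times equal one. The sequence $1,2,1,2,\dots$ has $n_m=n/2$.

Under any algorithm, $|x_t|\le1/(1-a)$ for all $t$. Hence $x_t^2\ge0.95$ for $t\ge1$.

Consider a pair of epochs in modes $1,2$, other than the first pair. It starts at a state $x$ with $|x|=1$. Let $w$ be its first disturbance. If both epochs last one step, the pair costs at least $1+2(ax+w)^2$. Otherwise it costs at least $4\cdot0.95$, which exceeds $1+2(ax+w)^2$.

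The expected cost of the pair is therefore at least $3+2a^2$, while $J^1+J^2\le3+\frac32a^2$. Summing over the pairs, and bounding the cost of the first pair below by zero, gives

$$
\mathbb E\mathcal C-\bar{\mathcal C}\ge\tfrac12a^2n_m-4 .\qquad ∎
$$
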